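# NONPARAMETRIC ESTIMATION OF MIXTURES WITH MOVING SUPPORTS FROM TWO MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

We show that two conditionally i.i.d. measurements can identify a nonparametric mixture with a continuous latent variable and nonclassical errors. The components must have distinct lower support endpoints and be regular near them. The endpoints must be bounded below or, under a global form of the regularity condition, have a thin left tail. Identification is by an explicit formula whose sample analogue is consistent. When the latent variable is bounded, the model is smooth of order $\alpha$, and the components have a known edge exponent $\theta\ge1$, a linear program estimates the joint distribution function of endpoint and outcome at the rate $N^{-(\alpha+1)/(2\alpha+2\theta+1)}$, up to a logarithmic factor. This exponent cannot be improved even with classical errors of known gamma law and any fixed number of measurements. We also identify the heteroskedastic factor model from two measurements when the factor is bounded, the scale is continuous and positive, the error has all moments, and one value of the factor dominates the upper tail.

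Keywords: continuous mixture, heteroskedastic factor model, minimax rate, nonclassical measurement error, triangular factorization.

## INTRODUCTION

Repeated measurements are the usual means of separating unobserved heterogeneity from noise. How many are needed matters in practice, because many designs supply exactly two. Twin studies, two-period panels, and surveys with one re-interview are examples.

The literature offers a trade-off. If the errors are additive and independent of the latent variable, two measurements suffice (Kotlarski, 1967) and deconvolution estimators are available (Horowitz and Markatou, 1996; Bonhomme and Robin, 2010). If the errors may depend on the latent variable, the standard requirement is three. See Hall and Zhou (2003), Allman, Matias, and Rhodes (2009), and Vandermeulen and Scott (2019) for finite mixtures, and Hu and Schennach (2008) for continuous ones.

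Bonhomme, Jochmans, and Robin (2012, 2016) turn three measurements into an estimator of a finite mixture by joint diagonalization. The leading application of their 2012 paper is a factor model with conditional heteroskedasticity, to which deconvolution does not apply. That paper leaves open a continuous latent variable, and the cost of the ill-posed problem that it creates. The discretization theory of Bonhomme, Lamadon, and Manresa (2022) lets the number of measurements grow.

The closest earlier work uses supports that move with the latent variable. D'Haultfœuille and Février (2015) identify continuous mixtures in this way from at least three measurements. Hu and Sasaki (2017) need only two, but their latent variable is discrete, and types are peeled off one at a time. The anchor conditions of Arora, Ge, and Moitra (2012) and the tail conditions of Jochmans, Henry, and Salanié (2017) also concern finitely many types. Hu, Schennach, and Shiu (2022) treat a continuous latent variable with two observables, one of which has an additive independent error. For the heteroskedastic model, Staudenmayer, Ruppert, and Buonaccorsi (2008) take the errors to be normal, while Sarkar et al. (2018) leave their law free and base identification on three replicates.

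Here we obtain three results with two measurements.

First, suppose that types have distinct lower support endpoints, and label each type $X$ by its endpoint. Under a regularity condition on the components and the left tail of $X$ (Assumption 1.2),

$$
\Pr[X<x]=\sup_{\psi}\frac{\mathbb E[\psi(Y_1)]^2}{\mathbb E[\psi(Y_1)\psi(Y_2)]},
$$

where $\psi$ ranges over bounded functions that vanish on $[x,\infty)$. A companion formula gives all the component distributions. The latent variable may be discrete, continuous, or a combination of the two.

Second, for bounded $X$, a smooth model, and a known edge exponent, ignorance of the error distribution and of its dependence on $X$ costs at most a logarithmic factor. We attain the exponent familiar from deconvolution with a known error law (Fan, 1991; Hall and Lahiri, 2008), and show that further measurements do not improve it.

Third, the heteroskedastic factor model does not need a moving support. With a bounded factor and a continuous positive scale function that has a unique maximizer, any error law that is unbounded above and has all moments is identified, along with the rest of the model. A parallel statement holds for errors bounded above.

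Several ideas are borrowed. The identification argument is a continuous Cholesky decomposition. Its antecedents are the canonical representation of Gaussian processes (Lévy, 1956; Hida, 1960) and triangular factorization (Gohberg and Krein, 1970). Computing a projection from observable inner products is also the principle of the boundary-control method (Belishev, 1997). The rate-optimal estimator uses a one-sided version of the sparse tensor construction of Smolyak (1963).

Section I treats identification and consistent estimation. Section II gives the upper and lower bounds on the rate. Section III deals with the factor model. In each case the argument comes first and the theorem records its conclusion.

## I MOVING SUPPORTS

Let $X$ be a real latent variable with law $\mu$. Given $X=x$, the outcomes $Y_1,Y_2$ are i.i.d. with distribution function $F(\cdot|x)$. For bounded measurable $\phi$, write $\bar\phi(x)\equiv\mathbb E[\phi(Y_1)|X=x]$. Then

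$$
\mathbb E[\psi(Y_1)\phi(Y_2)]=\mathbb E[\bar\psi(X)\bar\phi(X)], \tag{1.1}
$$

so inner products of conditional means in $L^2(\mu)$ are observable.

### 1.1 Identification

**Assumption 1.1.** *For $\mu$-almost every $x$, the lower endpoint of the support of $F(\cdot|x)$ is $x$.*

The substantive requirement is that different types have different finite endpoints. Using the endpoint as the label is a normalization. Once the model is identified, so is the distribution of any other label defined from the component, such as its mean.

To describe behavior near the endpoint, consider the representation

$$
F(y|x)=c(x)\int\kappa(y-v)\,(\delta_x+r_x)(dv). \tag{1.2}
$$

Here $\kappa$ is nondecreasing, zero on $(-\infty,0)$, and positive on $(0,\infty)$. The factor $c(x)$ is positive, $\delta_x$ is a unit mass, and $r_x$ is a signed measure on $[x,\infty)$. Dependence on $x$ is measurable. For $a\ge0$ let $\kappa_a(u)\equiv u^a1\{u\ge0\}/\Gamma(a+1)$, so that $\kappa_a*\kappa_b=\kappa_{a+b+1}$. Whenever an exponent $\theta$ appears, $q\equiv\lceil\theta\rceil$.

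**Assumption 1.2.** *One of the following holds.*

*(a) $X$ is bounded below. For each $z$ in its support there are $\delta>0$ and $(\kappa,c,r)$, all allowed to depend on $z$, such that (1.2) holds for $\mu$-almost every $x\in[z,z+\delta)$ and all $y<z+\delta$, with $c$ bounded and $|r_x|([x,z+\delta))\le1/2$.*

*(b) Equation (1.2) holds for $\mu$-almost every $x$ and all $y$, with $\kappa=\kappa_\theta$ for some $\theta\ge0$. For some $\lambda>0$, $\int e^{-\lambda(v-x)}|r_x|(dv)\le1/2$ and $\mathbb E[c(X)^2e^{-2\lambda X}]<\infty$.*

With $r_x=0$, part (a) covers every finite mixture with distinct endpoints, and every classical model in which $X$ and the error are bounded below. Its main use is the following. Suppose that, on a fixed interval $0\le u\le\delta_0$,

$$
F(x+u|x)=u^\theta k_x(u), \tag{1.3}
$$

where the $k_x$ are uniformly bounded in $C^{q+1}$ and $k_x(0)$ is bounded away from zero. Let $I^a$ denote Riemann–Liouville integration of order $a$. A change of variable shows that

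$$
\Phi_x(u)\equiv I^{q-\theta}[u^\theta k_x](u)=u^q\tilde k_x(u),
$$

with $\tilde k_x$ uniformly bounded in $C^{q+1}$ and $\tilde k_x(0)=\Gamma(\theta+1)k_x(0)/q!$. Taylor's formula gives

$$
\Phi_x=c(x)\kappa_q+\kappa_q*\Phi_x^{(q+1)},\qquad c(x)=\Gamma(\theta+1)k_x(0).
$$

Now $\kappa_q=I^{q-\theta}\kappa_\theta$ and $I^{q-\theta}$ is injective. So (1.2) holds locally, with $r_x$ having a uniformly bounded density. Taking $\delta$ small verifies (a) when $X$ is bounded below.

Uniform, beta, gamma, and truncated-normal edges have the form (1.3). That condition leaves each component unrestricted away from its endpoint, and it requires no continuity in $x$.

Part (b) allows unbounded $X$. It holds if the representation is global, $c$ is bounded, the $r_x$ have uniformly bounded densities, and $\mathbb E[e^{-tX}]<\infty$ for all $t>0$. Thus $X$ may be normal.

**Local injectivity.** Fix $x$. We first show that, for $w\in L^2(\mu)$ vanishing on $[x,\infty)$,

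$$
\mathbb E[w(X)F(y|X)]=0\ \text{ for all }y<x\quad\Longrightarrow\quad w=0. \tag{1.4}
$$

We use the theorem of Titchmarsh (1926): if $f,g\in L^1(0,\delta)$, $f*g=0$ almost everywhere on $(0,\delta)$, and $f$ is not almost everywhere zero on any $(0,\epsilon)$, then $g=0$ almost everywhere. Integrating once extends this to a finite signed measure $g$ on $[0,\delta)$.

Under (a), suppose $w\ne0$. Let $z<x$ be the smallest point in the support of the signed measure $w\mu$. Shrink the corresponding $\delta$ so that $\mathcal I\equiv[z,z+\delta)\subset(-\infty,x)$. Define two finite signed measures on $\mathcal I$ by

$$
\nu(du)\equiv c(u)w(u)\mu(du),\qquad \eta\equiv\nu+\int_{\mathcal I}r_u|_{\mathcal I}\;\nu(du).
$$

Types below $z$ carry no mass under $w\mu$, and types above $y$ have $F(y|u)=0$. The hypothesis in (1.4) therefore says that $\kappa*\eta=0$ on $\mathcal I$. By Titchmarsh's theorem $\eta=0$, so $\|\nu\|\le\|\nu\|/2$ in total variation. Hence $\nu=0$, which contradicts the choice of $z$.

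Under (b), define $\nu$ and $\eta$ in the same way on $\mathcal I\equiv(-\infty,x)$. Use the norm $\|\nu\|\equiv\int_{\mathcal I}e^{-\lambda u}|\nu|(du)$. It is finite by Cauchy–Schwarz, and $\|\eta-\nu\|\le\|\nu\|/2$. Again $\kappa_\theta*\eta=0$ on $\mathcal I$. Convolving with $\kappa_{q-\theta}$ gives $\kappa_{q+1}*\eta=0$ there; the exponential weight justifies the use of Fubini's theorem. Differentiating $q+2$ times yields $\eta=0$, and so $\nu=0$. This proves (1.4).

**Projection.** Let $\mathcal B_x$ be the bounded measurable functions that vanish on $[x,\infty)$. For $\psi\in\mathcal B_x$, Assumption 1.1 implies that $\bar\psi$ vanishes on $[x,\infty)$. These $\bar\psi$ include $F(y|\cdot)$ for every $y<x$. By (1.4), they are dense among the functions in $L^2(\mu)$ that vanish on $[x,\infty)$.

Define the observable quantity

$$
Q_x(\phi)\equiv\sup_{\psi\in\mathcal B_x}\big\{2\,\mathbb E[\psi(Y_1)\phi(Y_2)]-\mathbb E[\psi(Y_1)\psi(Y_2)]\big\}. \tag{1.5}
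$$

By (1.1), the expression in braces equals

$$
\mathbb E[1\{X<x\}\bar\phi^2]-\mathbb E\big[(\bar\psi-1\{X<x\}\bar\phi)^2\big].
$$

Density gives $Q_x(\phi)=\mathbb E[1\{X<x\}\bar\phi^2]$. Polarization yields our first result.

**Theorem 1.** *Under Assumptions 1.1 and 1.2, for every $x$ and every bounded measurable $\phi$,*

$$
\mathbb E[1\{X<x\}\phi(Y_1)]=\tfrac14\{Q_x(1+\phi)-Q_x(1-\phi)\}.
$$

*Two models that satisfy these assumptions and generate the same law of $(Y_1,Y_2)$ therefore have the same $\mu$ and, $\mu$-almost everywhere, the same $F(\cdot|x)$.*

The formula does not involve $\kappa$ or $\theta$, which need not be known or common to the two models. Optimizing over the scale of $\psi$ in $Q_x(1)$ gives the ratio displayed in the Introduction, with $0/0=0$.

Two extensions are immediate.

- Under (b), the proof applies to $X,Y_t\in\mathbb R^d$ with $Y_t\ge X$. Read inequalities coordinatewise, take $\kappa$ to be a product of powers, and replace $\lambda x$ by $\lambda\sum_ix_i$.
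- Under (a), it suffices to observe $Y_t+\epsilon_t$, where the $\epsilon_t$ are i.i.d. $N(0,s^2)$, independent of everything else, with $s>0$ unknown. Since $Y_1$ is bounded below, $\log\Pr[Y_1+\epsilon_1\le y]\sim-y^2/(2s^2)$ as $y\to-\infty$. This identifies $s$, and dividing characteristic functions recovers the law of $(Y_1,Y_2)$. So the boundary need not be visible in the data.

### 1.2 Estimation

Let $\{Y_{1n},Y_{2n}\}_{n=1}^N$ be a random sample. For $L=4^l$, split $[x-2^l,x)$ into $L$ half-open cells of equal length. Let $\hat B$ be the symmetrized $L\times L$ table of the sample proportions of $(Y_1,Y_2)$ in these cells. Let $\hat b$ collect the sample means of $1\{Y_1\in\text{cell}\}\phi(Y_2)$. Set

$$
\hat Q_x(\phi)\equiv\hat b'(\hat B+\tau I_L)^{-1}\hat b
$$

if $\hat B+\tau I_L$ is positive definite, and zero otherwise.

Let $B$ and $b$ be the expectations of $\hat B$ and $\hat b$. As the cells are disjoint, $\|\hat B-B\|$ and $\|\hat b-b\|$ are $O_p(N^{-1/2})$ in Euclidean norm, whatever $L$. Suppose that $L\to\infty$, $\tau\sqrt N\to\infty$, and $\tau L\to0$. With probability tending to one, $\|\hat B-B\|\le\tau/2$. As $B$ is positive semidefinite by (1.1), we then have

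$$
\hat Q_x(\phi)=\max_v\{2v'\hat b-v'(\hat B+\tau I_L)v\}\le Q_x(\phi)+2\|\hat b-b\|^2/\tau .
$$

The last term is $o_p(1)$.

Conversely, fix a step function $\psi$ on one of the partitions. On every later partition its coefficient vector has $\|v\|^2=O(L)$. Inserting this $v$ bounds $\hat Q_x(\phi)$ below by the criterion in (1.5) at $\psi$, less $O_p(\sqrt{L/N}+\tau L)=o_p(1)$. Such step functions are dense in $\mathcal B_x$ for the $L^2$ norm of the law of $Y_1$, in which the criterion is continuous.

**Theorem 2.** *Under Assumptions 1.1 and 1.2, if $L\to\infty$, $\tau\sqrt N\to\infty$, and $\tau L\to0$, then $\frac14\{\hat Q_x(1+\phi)-\hat Q_x(1-\phi)\}$ converges in probability to $\mathbb E[1\{X<x\}\phi(Y_1)]$.*

### 1.3 The role of the left tail

A moving support with a regular edge is not sufficient by itself. We adapt Lévy's idea of a noncanonical representation, keeping the kernel positive.

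Fix any $\lambda>0$. Let $X$ have density $\omega(x)=\lambda e^{-2\lambda|x|}$, and let $Y_t-X$ be standard exponential. The bivariate density is $\int k(x,y_1)k(x,y_2)\,dx$, where

$$
k(x,y)\equiv a(x)e^{-y}1\{x\le y\},\qquad a(x)\equiv\sqrt{\omega(x)}\,e^x .
$$

Put $\gamma\equiv\lambda+2$, $\xi\equiv8\gamma^2$, and $V(u)\equiv e^{-\gamma u}\sin(\xi u)/\xi$. Define

$$
\tilde k(x,y)\equiv k(x,y)-4\gamma\int_0^\infty V'(u)k(x+u,y)\,du .
$$

This filter has transfer function $\{(s-\gamma)^2+\xi^2\}/\{(s+\gamma)^2+\xi^2\}$, which has modulus one on the imaginary axis. It is thus an isometry of $L^2(dx)$, and $\tilde k$ generates the same bivariate density as $k$.

Clearly $\tilde k=0$ for $y<x$. Also $|V(u)|a(x+u)\le a(x)e^{-u}/\xi$ and $|a'|\le(\lambda+1)a$. Integration by parts therefore gives

$$
|\tilde k-k|\le(4\gamma^2/\xi)k=k/2 .
$$

With $m(x)\equiv\int\tilde k(x,y)\,dy$, the functions $\tilde\omega\equiv m^2$ and $\tilde f(y|x)\equiv\tilde k(x,y)/m(x)$ define a second mixture. Here $\tilde\omega$ integrates to one because the bivariate density does.

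The second mixture satisfies Assumption 1.1, with $\tilde\omega/\omega\in[1/4,9/4]$ and $\tilde f(x|x)\in[2/3,2]$. For $y>x$,

$$
\partial_y\tilde k=-\tilde k-4\gamma V'(y-x)a(y)e^{-y}.
$$

So $\partial_y\tilde f$ is bounded, and $\partial_y\log\tilde f=-1-4\gamma$ at the endpoint. The corresponding value in the first mixture is $-1$.

The two models differ. Yet both satisfy (1.2) globally, with $\kappa=\kappa_1$, bounded $c$, and $r_x$ of bounded density, and both have $\mathbb E[e^{-tX}]<\infty$ for $0<t<2\lambda$. In our sufficient condition for part (b), "all $t>0$" thus cannot be replaced by any single $t$.

## II OPTIMAL RATES

The target is now $H(x,y)\equiv\Pr[X\le x,Y_1\le y]$ for $y\in(-\infty,\infty]$, which determines the whole model. Fix a real $\theta\ge1$, an integer $\alpha\ge0$, and a constant $M$. Let $\mathcal P$ be the class of models that satisfy Assumption 1.1 and the following.

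**Assumption 2.1.** *(i) $X\in[0,1]$ has a density $\omega$ whose weak derivatives on $\mathbb R$ of orders $0,\dots,\alpha$ are bounded by $M$.*

*(ii) For $x\in[0,1]$ and $y\le3$, Equation (1.2) holds with $\kappa=\kappa_\theta$, $c\ge1/M$, and $r_x(dv)=r(x,v)\,dv$ on $[x,3]$. The derivatives $c^{(i)}$ and $\partial_x^i\partial_v^jr$ are continuous and bounded by $M$ for $0\le i\le\max(\alpha,1)$ and $0\le j\le\alpha$.*

*(iii) For $y>2$, the derivatives of $x\mapsto F(y|x)$ up to order $\max(\alpha,1)$ are bounded by $M$.*

An example is $Y_t=X+\sigma(X)U_t$, with smooth positive $\sigma$ and gamma or half-normal $U_t$. In general the entire shape of the error law may vary with $x$. The estimator uses $\theta$ and $\alpha$, but not $M$. In Section 2.1, constants $C$ depend only on $(\theta,\alpha,M)$ and on one fixed smoothing function.

### 2.1 Estimation

Let $\rho_x\equiv c(x)(\delta_x+r_x)$ on $[x,3]$, and write $\rho_x(w)\equiv\int w\,d\rho_x$. Define

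$$
e_s(x)\equiv\rho_x((-\infty,s]),\qquad G(s,t)\equiv\mathbb E[e_s(X)e_t(X)],\qquad g(s,y)\equiv\mathbb E[e_s(X)F(y|X)].
$$

For $s,t\in[0,2]$,

$$
|e_s|\le C,\qquad e_s(x)=0\ \text{ if }x>s,\qquad \mathbb E|e_s(X)-e_t(X)|\le C|s-t|. \tag{2.1}
$$

We shall estimate $G$ and $g$ and then recover $H$ from them. Throughout, the grid consists of the multiples of $1/K$, where $K\equiv\lceil\sqrt N\rceil$. We set

$$
J\equiv\Big\lfloor\frac{\log_2(N/\log N)}{2\alpha+2\theta+1}\Big\rfloor,\qquad
\varepsilon_N\equiv\log N\Big(\frac{\log N}{N}\Big)^{\frac{\alpha+1}{2\alpha+2\theta+1}},
$$

and note that $1/K\le C\varepsilon_N$.

**Representing indicators.** Let $m$ be a function on $[0,1]$ with supremum norm and Lipschitz constant at most $C$. Let $x\in[0,1]$ be a grid point. The Volterra equation

$$
u(z)+\int_z^xr(z,v)u(v)\,dv=m(z)/c(z),\qquad0\le z\le x,
$$

has a solution with $|u|\le C$, by its Neumann series. Since $r$ and its first partial derivative in $z$ are bounded, the equation shows that $u$ is also $C$-Lipschitz.

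The signed measure $\pi(ds)\equiv u(x)\delta_x(ds)-u'(s)\,ds$ on $[0,x]$ has $\pi([v,x])=u(v)$. Hence $\int e_s(z)\pi(ds)=m(z)1\{z\le x\}$. Move the mass at each $s$ up to the nearest grid point. By (2.1), this gives a vector $\pi^m$, indexed by the grid points in $[0,x]$, with

$$
\|\pi^m\|_1\le C,\qquad \mathbb E\Big|\sum_s\pi^m_se_s(X)-m(X)1\{X\le x\}\Big|\le C/K. \tag{2.2}
$$

This applies to $m=1$ and to $m=F(y|\cdot)$. The latter is Lipschitz by part (ii) of Assumption 2.1 when $y\le2$, because $\theta\ge1$, and by part (iii) otherwise. No lower bound on $\omega$ has been used.

**Sample counterparts.** For a smooth $w$ that vanishes on $[3,\infty)$ and is constant near $-\infty$, let

$$
\mathcal Dw(y)\equiv(-1)^{q+1}\int\kappa_{q-\theta}(v-y)\,w^{(q+1)}(v)\,dv .
$$

On $(-\infty,3]$ the conditional density of $Y_t$ is $\kappa_{\theta-1}*\rho_x$, which is bounded. The identity $\kappa_{\theta-1}*\kappa_{q-\theta}=\kappa_q$ and Taylor's formula give

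$$
\mathbb E[\mathcal Dw(Y_t)|X=x]=\rho_x(w). \tag{2.3}
$$

Fix a smooth $\chi$ that equals one on $(-\infty,0]$, vanishes on $[1,\infty)$, and has $\int_0^1u^i\chi(u)\,du=0$ for $0\le i<\alpha$. We smooth the indicator of a half-line on one side only:

$$
w^-_{s,j}(v)\equiv1-\chi(2^j(s-v)),\qquad w^+_{t,j}(v)\equiv\chi(2^j(v-t)),\qquad j\ge0 .
$$

The difference $w^-_{s,j}-1_{(-\infty,s]}$ is supported on $[s-2^{-j},s]$. The difference $w^+_{t,j}-1_{(-\infty,t]}$ vanishes outside $(t,t+2^{-j}]$. Both are bounded and orthogonal to polynomials of degree below $\alpha$.

Put $\psi^\pm_{s,j}\equiv\mathcal Dw^\pm_{s,j}$, with $w^+_{t,-1}\equiv\psi^+_{t,-1}\equiv0$. By scaling, $\psi^\pm_{s,j}(y)=2^{j\theta}\psi^\pm_{0,0}(2^j(y-s))$. The functions $\psi^\pm_{0,0}$ are continuous and vanish for $y\ge1$. Integrating by parts $q$ times shows that they are $O(|y|^{-\theta})$ as $y\to-\infty$. Therefore

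$$
\|\psi^\pm_{s,j}\|_\infty\le C2^{j\theta},\qquad\int(\psi^\pm_{s,j})^2\,dy\le C2^{j(2\theta-1)}. \tag{2.4}
$$

For grid points $s\in[0,1]$ and $t\in[s,2]$, define

$$
\hat G(s,t)\equiv\frac1N\sum_{n=1}^N\sum_{j=0}^J\psi^-_{s,J-j}(Y_{1n})\,\big(\psi^+_{t,j}-\psi^+_{t,j-1}\big)(Y_{2n}),
$$

and set $\hat G(s,t)\equiv\hat G(t,s)$ for $t<s$. Writing $[t]$ for $t$ rounded down to the grid, let

$$
\hat g(s,y)\equiv\begin{cases}N^{-1}\sum_n\psi^-_{s,J}(Y_{1n})1\{Y_{2n}\le y\}&\text{if }y>2,\\[3pt] \int_0^2\kappa_{\theta-1}(y-t)\,\hat G(s,[t])\,dt&\text{if }y\le2.\end{cases}
$$

Two features of $\hat G$ matter. The resolutions in each product add up to $J$, which keeps its variance at the univariate order. And the two steps are smoothed away from each other, which avoids the kink of $G$ on the diagonal.

**Bias.** Let $m$ have derivatives up to order $\alpha$ bounded by $A$ on $[0,s]$, where $s\le1$. On $(-\infty,s]$, the signed measure $\mathbb E[m(X)\rho_X]$ has density zero for $v<0$ and

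$$
(\omega cm)(v)+\int_0^v(\omega cm)(x)\,r(x,v)\,dx\qquad\text{for }v\ge0 .
$$

The derivatives of $\omega$ of order below $\alpha$ vanish at zero. So this density has a weak derivative of order $\alpha$ bounded by $CA$ on all of $(-\infty,s]$. Taylor's formula and the vanishing moments yield

$$
\big|\mathbb E[m(X)\{\rho_X(w^-_{s,i})-e_s(X)\}]\big|\le CA\,2^{-(\alpha+1)i}. \tag{2.5}
$$

The values of $m$ above $s$ are irrelevant, because the term in braces vanishes for $X>s$.

Now let $s\le t$ and $m_j(x)\equiv\rho_x(w^+_{t,j}-w^+_{t,j-1})$. For $j\ge1$ and $x\le s$, the atom of $\rho_x$ does not contribute. Thus

$$
m_j(x)=c(x)\int_t^{t+2^{1-j}}r(x,v)\,(w^+_{t,j}-w^+_{t,j-1})(v)\,dv .
$$

Differentiate under the integral and expand $\partial_x^ir$ in $v$. This bounds the derivatives of $m_j$ up to order $\alpha$ by $C2^{-(\alpha+1)j}$ on $[0,s]$. The same bound holds for $j=0$, directly from Assumption 2.1(ii). Likewise,

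$$
|\rho_x(w^+_{t,J})-e_t(x)|\le C2^{-(\alpha+1)J}\qquad\text{for }x\le s. \tag{2.6}
$$

By (1.1) and (2.3),

$$
\mathbb E\hat G(s,t)=\sum_{j=0}^J\mathbb E[\rho_X(w^-_{s,J-j})\,m_j(X)].
$$

By (2.5), replacing $\rho_X(w^-_{s,J-j})$ with $e_s(X)$ changes each term by at most $C2^{-(\alpha+1)J}$. The resulting sum telescopes to $\mathbb E[e_s(X)\rho_X(w^+_{t,J})]$. With (2.6),

$$
|\mathbb E\hat G(s,t)-G(s,t)|\le C(J+2)2^{-(\alpha+1)J}\le C\varepsilon_N .
$$

For $y>2$, taking $m=F(y|\cdot)$ in (2.5) gives the same bound for the bias of $\hat g(s,y)$.

**Sampling error.** The density of $(Y_1,Y_2)$ is bounded on $[0,3]^2$, as is that of $Y_1$ on $[0,3]$. By (2.4), each of the $J+1$ products in $\hat G$ is bounded by $C2^{J\theta}$ and has variance at most $C2^{J(2\theta-1)}$. The same holds for the summand of $\hat g(s,y)$ when $y>2$.

Fix $y$. There are $O(N\log N)$ averages to control. By Bernstein's inequality and a union bound, with probability at least $1-C/N$ each is within

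$$
C\Big\{\sqrt{2^{J(2\theta-1)}\log N/N}+2^{J\theta}\log N/N\Big\}\le C2^{-(\alpha+1)J}
$$

of its mean.

For $y\le2$ we have $F(y|x)=\int_0^2\kappa_{\theta-1}(y-t)e_t(x)\,dt$. Hence $g(s,y)=\int_0^2\kappa_{\theta-1}(y-t)G(s,t)\,dt$, and $G$ is Lipschitz by (2.1). So the bound for $\hat G$ carries over to $\hat g(s,y)$ in this case. In all, with probability at least $1-C/N$,

$$
\max_{s,t}|\hat G-G|+\max_s|\hat g(s,\infty)-g(s,\infty)|+\max_s|\hat g(s,y)-g(s,y)|\le C\varepsilon_N. \tag{2.7}
$$

**The linear program.** For a grid point $x\in[0,1]$, let $s$ and $t$ range over the grid points in $[0,x]$. Let $\hat\pi$ be the vector of least Euclidean norm that minimizes

$$
\max_t\Big|\sum_s\pi_s\hat G(s,t)-\hat g(t,\infty)\Big|+\varepsilon_N\|\pi\|_1 . \tag{2.8}
$$

Define $\hat H(x,y)$ as $\sum_s\hat\pi_s\hat g(s,y)$, truncated to $[0,1]$. For other $x$, use $[x]$. This adds an error of at most $M/K$.

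Work on the event (2.7). For $t\le x$ we have $g(t,\infty)=\mathbb E[1\{X\le x\}e_t(X)]$. So (2.2) with $m=1$ shows that the objective (2.8) at $\pi^1$ is at most $C\varepsilon_N$. It follows that $\|\hat\pi\|_1\le C$, and that the first term of (2.8) at $\hat\pi$ is at most $C\varepsilon_N$.

Put $d(z)\equiv\sum_s\hat\pi_se_s(z)-1\{z\le x\}$. This function is bounded by $C$ and vanishes for $z>x$. By (2.7),

$$
\max_t\Big|\int d(z)e_t(z)\,\mu(dz)\Big|=\max_t\Big|\sum_s\hat\pi_sG(s,t)-g(t,\infty)\Big|\le C\varepsilon_N .
$$

Sum these integrals against $\pi^m$ for $m=F(y|\cdot)$, and use (2.2) again. This gives

$$
\Big|\sum_s\hat\pi_sg(s,y)-H(x,y)\Big|=\Big|\int d(z)F(y|z)\,\mu(dz)\Big|\le C\varepsilon_N .
$$

Replacing $g$ by $\hat g$ costs another $C\varepsilon_N$. The complement of (2.7) adds at most $C/N$ to the risk.

**Theorem 3.** *Let $\theta\ge1$ and the integer $\alpha\ge0$ be known, and let $\mathcal P$ be defined by Assumptions 1.1 and 2.1. For $N\ge3$,*

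$$
\sup_{\mathcal P}\ \sup_{x\in[0,1],\,y}\ \mathbb E|\hat H(x,y)-H(x,y)|\le C\log N\Big(\frac{\log N}N\Big)^{\frac{\alpha+1}{2\alpha+2\theta+1}}.
$$

For $\alpha\ge1$, one can estimate $\omega$ by differentiating $\hat H(\cdot,\infty)$ with a kernel of order $\alpha$ and bandwidth $h$. The pointwise risk is at most $C(h^\alpha+\varepsilon_N/h)$. Taking $h=\varepsilon_N^{1/(\alpha+1)}$ gives the usual deconvolution rate $N^{-\alpha/(2\alpha+2\theta+1)}$, up to logarithms.

### 2.2 A lower bound

We now give the statistician much more information. Let $Y_t=X+\epsilon_t$ for $t=1,\dots,T$. The $\epsilon_t$ are i.i.d., independent of $X$, with known density $\kappa_{\theta-1}(u)e^{-u}$. Expanding the exponential gives (1.2) with $c=1$ and

$$
r(x,v)=\sum_{j\ge1}\binom{-\theta}{j}\frac{(v-x)^{j-1}}{(j-1)!},
$$

an entire function. So parts (ii) and (iii) of Assumption 2.1 hold for large $M$. Constants may now depend on $T$.

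Take a smooth density $\omega_0$ on $\mathbb R$ that is supported on $[0,1]$ and positive on $(0,1)$. Take a smooth $\beta$ supported on $[-1,1]$ with $\beta^{(q-1)}(0)\ne0$. For $h\le1/8$ and a small $\zeta>0$, set

$$
\omega_1(x)\equiv\omega_0(x)+\zeta h^\alpha\beta^{(q)}\big((x-\tfrac12)/h\big).
$$

Both densities give models in $\mathcal P$ when $M$ is large. Their distribution functions differ at $1/2$ by $\zeta h^{\alpha+1}|\beta^{(q-1)}(0)|$.

Let $p_0$ and $p_1$ be the corresponding densities of $y=(y_1,\dots,y_T)$. Let $p(y|x)$ be the conditional density, and put $y_*\equiv\min_ty_t$. If $y_*\ge1/4$, integrating over $x\in[0,1/8]$ gives $p_0(y)\ge C^{-1}\prod_ty_t^{\theta-1}e^{-y_t}$. For such $y$ and $0\le x<\min(y_*,1)$,

$$
\frac{p(y|x)}{p_0(y)}\le C\min(1,y_*-x)^{\theta-1},\qquad|\partial_x^qp(y|x)|\le C\{1+(y_*-x)^{-q}\}\,p(y|x).
$$

Write $D\equiv y_*-1/2$. If $D<-h$, then $p_1(y)=p_0(y)$. If $|D|\le2h$, the first bound gives $|p_1/p_0-1|\le C\zeta h^{\alpha+\theta}$. If $D>2h$, integrating by parts $q$ times gives

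$$
|p_1/p_0-1|\le C\zeta h^{\alpha+1+q}(1+D^{\theta-1-q}).
$$

Under $p_0$ the variable $y_*$ has a bounded density. Since $q\ge\theta$, squaring and integrating yields

$$
\int(p_1-p_0)^2/p_0\le C\zeta^2h^{2\alpha+2\theta+1}.
$$

Choose $h=N^{-1/(2\alpha+2\theta+1)}$ and $\zeta$ small. The chi-squared divergence between the laws of the two samples is then at most one, so their total-variation distance is at most $1/2$. By Le Cam's two-point argument, every estimator has, under one of the two laws, an expected absolute error of at least a quarter of the gap between the two targets.

**Theorem 4.** *Fix $T\ge1$, $\theta\ge1$, an integer $\alpha\ge0$, and a sufficiently large $M$. Let $\mathcal P_0\subset\mathcal P$ consist of the models with classical gamma errors of shape $\theta$ and unit scale. There is $c_0>0$ such that, for large $N$, every estimator $\hat a$ based on $N$ units with $T$ measurements each satisfies*

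$$
\sup_{\mathcal P_0}\mathbb E\big|\hat a-\Pr[X\le\tfrac12]\big|\ge c_0\,N^{-\frac{\alpha+1}{2\alpha+2\theta+1}}.
$$

Theorems 3 and 4 determine the minimax exponent over $\mathcal P$ for every fixed $T\ge2$.

## III A HETEROSKEDASTIC FACTOR MODEL

Consider

$$
Y_t=Z+\sigma(Z)U_t,\qquad t=1,2, \tag{3.1}
$$

where $U_1,U_2$ are i.i.d., independent of $Z$, with mean zero and unit variance. The law of $Z$, the function $\sigma$, and the law of $U$ are all unknown.

### 3.1 Errors with a regular edge

Suppose that $U$ has a finite lower endpoint $\underline u$, with an edge of the form (1.3). Suppose also that $Z$ is bounded below, that $\sigma$ lies between positive constants, and that $z\mapsto z+\sigma(z)\underline u$ is one-to-one. Then Theorem 1 applies to $X=Z+\sigma(Z)\underline u$. The factor and its scale are recovered as the mean and standard deviation of each component.

This argument identifies the components without using the fact that they share a shape. The factor designs simulated by Bonhomme, Jochmans, and Robin (2012) have distinct endpoints, so their third measurement is not needed for identification.

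### 3.2 General errors

When the common shape in (3.1) is imposed, no edge is required. Let $\bar u\le\infty$ be the upper endpoint of the support of $U$.

**Assumption 3.1.** *The support $\mathcal Z$ of $Z$ is compact, $\sigma$ is continuous and positive on $\mathcal Z$, and $U$ has moments of all orders. In addition, either (i) $\bar u<\infty$ and $z+\sigma(z)\bar u$ has a unique maximizer $z^*$ on $\mathcal Z$, or (ii) $\bar u=\infty$ and $\sigma$ has a unique maximizer $z^*$ on $\mathcal Z$.*

Case (ii) covers normal, Laplace, logistic, and lognormal errors with any strictly monotone or strictly single-peaked scale function. The assumption requires no densities, symmetry, completeness, or nonvanishing characteristic functions.

We first construct, from the law of $Y_1$ alone, a sequence $t_n$ such that the law of $Z$ given $Y_1>t_n$ converges to $\delta_{z^*}$. This is an instance of identification at infinity. Which case applies is observable, since $Y_1$ is bounded above exactly in case (i).

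In case (i), let $t_n$ increase strictly to the upper endpoint $z^*+\sigma(z^*)\bar u$ of $Y_1$. The event $Y_1>t_n$ has positive probability and forces $Z+\sigma(Z)\bar u>t_n$. By compactness, the sets so defined shrink to $z^*$.

In case (ii), let $R(t)\equiv\Pr[Y_1>t]$, which is positive for all $t$. For each $n$ there is $t_n\ge n$ with

$$
R((1+1/n)t_n)\le R(t_n)/n .
$$

Otherwise, iteration would bound $R$ below by a multiple of a power of $t$, although $Y_1$ has all moments.

Let $O$ be an open neighborhood of $z^*$ that does not contain $\mathcal Z$. Put $s_1\equiv\max_{\mathcal Z\setminus O}\sigma$, choose $s_2\in(s_1,\sigma(z^*))$, and let $A$ bound $|Z|$. For large $n$,

$$
\Pr[Y_1>t_n,Z\notin O]\le\Pr\Big[U>\frac{t_n-A}{s_1}\Big]\le\Pr\Big[U>\frac{(1+1/n)t_n+A}{s_2}\Big]\le\frac{R((1+1/n)t_n)}{\Pr[\sigma(Z)>s_2]}.
$$

The right-hand side is $o(R(t_n))$, as required.

In both cases $U_2$ is independent of $(Z,Y_1)$. So the law of $Y_2$ given $Y_1>t_n$ converges weakly to that of $z^*+\sigma(z^*)U$. Standardizing this limit identifies the law of $U$.

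Next put $S\equiv\sigma(Z)$. For integers $j,k\ge0$,

$$
\mathbb E\big[|Y_1-Y_2|^kY_1^j\big]=\sum_{i=0}^j\binom ji\,\mathbb E[Z^{j-i}S^{k+i}]\;\mathbb E\big[|U_1-U_2|^kU_1^i\big].
$$

The moments of $(U_1,U_2)$ are now known. The coefficient of $\mathbb E[Z^jS^k]$ is $\mathbb E|U_1-U_2|^k>0$, and all other terms involve lower powers of $Z$. Induction on $j$ identifies every joint moment of the bounded vector $(Z,S)$, and hence its law. Continuity then determines $\sigma$ on $\mathcal Z$.

**Theorem 5.** *Among the models (3.1) that satisfy Assumption 3.1, the law of $(Y_1,Y_2)$ determines the law of $Z$, the function $\sigma$ on $\mathcal Z$, and the law of $U$.*

Some restriction is needed, even with bounded outcomes. Let $I_j\equiv[0,2^{-j}]$, $I'_j\equiv I_j\setminus I_{j+1}$, and $h_j\equiv1_{I_j}+1_{I_j'}$. Then

$$
h_j\otimes h_j=2\cdot1_{I_j\times I_j}-1_{I_{j+1}\times I_{j+1}}+2\cdot1_{I'_j\times I'_j},
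$$

and so

$$
\sum_{j\ge0}2^{-j}\,h_j\otimes h_j=2\cdot1_{I_0\times I_0}+2\sum_{j\ge0}2^{-j}\,1_{I_j'\times I_j'}.
$$

On each side the components have distinct means. After normalization, the left side is a model (3.1) with a two-step error density, and the right side is a model (3.1) with uniform errors. Assumption 3.1 fails because the scales accumulate at zero and, on the right, two types share the top endpoint.

## CONCLUDING REMARKS

When supports move and their edges are regular, the ordering of the types can do the work of a third measurement. Diagonalization is then replaced by a triangular factorization, which extends to a continuum of types. In the smooth class of Section II, the problem is no more ill-posed than deconvolution with a known error, up to a logarithm.

Several questions remain. Theorem 3 takes $\theta$ and $\alpha$ as known, and we have not determined whether a logarithmic loss is necessary. Its smoothness condition generally excludes errors whose upper endpoint falls within the range of $X$; for those we have proved identification and consistency only. The rate concerns types labeled by their endpoints, and relabeling by conditional means may be slower. Theorem 5 leaves open heavy-tailed errors, ties for the dominant type, and unbounded factors. Finally, we have not studied the finite-sample performance of the estimators.
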